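\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}

\title{Semidefinite Programming with approximate ADMM:\\ the sharp accuracy threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating direction method of multipliers (ADMM) can detect infeasibility of a semidefinite program with far less accurate steps than existing guarantees require. Rontsis, Goulart and Nakatsukasa proved that summable errors preserve the limits of the successive differences of the iterates, which serve as certificates. We show that every semidefinite program tolerates errors of order $k^{-a}$ at iteration $k$ for some $a<1/2$. Such errors need not even be square summable. The differences then converge at a polynomial rate, and so do the KKT residuals of a solvable problem. No constraint qualification or boundedness is assumed. Conversely, for every $a<1/2$ we construct a semidefinite program on which projection errors of order $k^{-a}$ keep the differences away from every certificate of its dual infeasibility. Hence nonincreasing tolerances are safe for all semidefinite programs if and only if they are at most $k^{-1/2+o(1)}$.
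\end{abstract}

\section{Introduction}
Semidefinite programs (SDPs) arise throughout control, polynomial optimization and machine learning, often at sizes that call for first-order methods. ADMM is a common choice, and most of its running time typically goes into projections onto the semidefinite cone. Rontsis, Goulart and Nakatsukasa \cite{RGN} obtained large speedups by computing these projections with an iterative eigensolver. The cost of such a solver depends on the requested accuracy, so one would like to know how little accuracy is enough.

For solvable problems, the classical requirement is that the errors be summable \cite{EB}. Without a solution the iterates diverge, and the useful information lies in their successive differences. For exact iterations of an averaged operator these differences converge \cite{Pazy,BBR}, and for ADMM their nonzero limits are certificates of infeasibility \cite{BGSB,BL,LRY}. Rates for exact iterations are studied in \cite{PR}. The main theorem of \cite{RGN}, which is the closest result to ours, shows that summable errors leave these limits unchanged.

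Nonsummable errors have been studied mainly when a solution exists. Zaslavski \cite{Zas} obtains approximate minimizers of coercive functions from a proximal method with small persistent errors. Le, Mordukhovich and Th\'era \cite{LMT} treat solvable monotone inclusions by adding a Tikhonov term to the method. For the unmodified averaged iteration, Bravo, Cominetti and Pavez-Sign\'e \cite[Corollary 3.5]{BCP} bound the fixed-point residual by $O(k^{1/2-a})$ when the errors are $O(k^{-a})$ with $1/2\le a<1$. They assume that the operator stays bounded along the iterates, which fails for infeasible problems, and their bound does not tend to zero at $a=1/2$. In fact, errors of size $k^{-1/2}$ can defeat a linear averaged iteration in Hilbert space (Remark \ref{rem:hilbert}).

In contrast, we show that on any fixed SDP, ADMM tolerates errors that decay polynomially more slowly than $k^{-1/2}$. Small errors do harm by sustaining a slow rotation of large radius. Errors of size $k^{-1/2}$ would need a rotation of radius about $\sqrt k$, and we prove that a semialgebraic monotone operator cannot support such rotations at arbitrarily large scales (Lemma \ref{lem:three}). We then construct SDPs that do support rotations of radius $k^a$, for $a$ arbitrarily close to $1/2$. The two results together determine the threshold.

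\emph{Notation}: As in \cite{RGN}, $u\approx_\epsilon w$ means $\norm{u-w}\le\epsilon$. The projection onto a set $\cC$, its recession cone and its support function are $\Pi_\cC$, $\cC^\infty$ and $S_\cC$. For any sequence, $\delta x^k:=x^{k+1}-x^k$. We write $f\asymp g$ if $f/g$ eventually lies between two positive constants. Symmetric matrices carry the Frobenius inner product. A map is semialgebraic if its graph is a finite union of sets defined by finitely many polynomial equations and inequalities.

\section{Approximate ADMM with nonsummable errors}\label{sec:main}
We consider the problem class of \cite{RGN},
\begin{equation}\label{P}\tag{$\mathcal P$}
\text{minimize}\quad \tfrac12x^TPx+q^Tx\qquad\text{subject to}\quad Ax=z,\quad z\in\cC,
\end{equation}
where $P\succeq0$ and $\cC$ is a translated product of nonnegative orthants, second-order cones and semidefinite cones. Fix $\rho,\sigma>0$ and $\alpha\in(0,2)$. Let $f$ be the objective plus the indicator function of $\{Ax=z\}$. Its proximity operator in the norm $\norm{(x,z)}^2=\sigma\norm x_2^2+\rho\norm z_2^2$ is
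\[
\prox_f(x,w)=(\tilde x,A\tilde x),\qquad M\tilde x=\sigma x+\rho A^Tw-q,\qquad M:=P+\sigma I+\rho A^TA .
\]

\medskip\noindent\textbf{Algorithm 1} (approximate ADMM \cite{RGN}). Given $x^0,z^0,y^0$ and tolerances $\mu^k,\nu^k\ge0$, repeat for $k=0,1,\dots$
\begin{align*}
(\tilde x^{k+1},\tilde z^{k+1})&\approx_{\mu^k}\prox_f(x^k,z^k-y^k/\rho),\\
x^{k+1}&=\alpha\tilde x^{k+1}+(1-\alpha)x^k,\\
z^{k+1}&\approx_{\nu^k}\Pi_\cC\big(\alpha\tilde z^{k+1}+(1-\alpha)z^k+y^k/\rho\big),\\
y^{k+1}&=y^k+\rho\big(\alpha\tilde z^{k+1}+(1-\alpha)z^k-z^{k+1}\big).
\end{align*}
A \emph{run} is any sequence that satisfies these relations. We denote by $\delta x$ and $\delta y$ the limits of $\delta x^k$ and $\delta y^k$ for the exact algorithm, $\mu^k=\nu^k=0$. These limits exist and do not depend on the initial point (see \S\ref{sec:proof}).

\begin{theorem}\label{thm:main}
There are $\beta\in(0,1)$ and $\gamma>0$, depending only on \eqref{P} and $\rho,\sigma,\alpha$, with the following property. If
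\begin{equation}\label{eq:W}
W_k:=\sum_{j\ge0:\ |j-k|\le2k^\beta}(\mu^j+\nu^j)^2\longrightarrow0,
\end{equation}
then every run of Algorithm 1 satisfies
\begin{equation}\label{eq:rate}
\norm{\delta x^k-\delta x}^2+\norm{\delta y^k-\delta y}^2=O(W_k+k^{-\gamma}).
\end{equation}
Moreover:
\begin{enumerate}[(i)]
\item If $\delta y\ne0$, it certifies primal infeasibility: $A^T\delta y=0$ and $S_\cC(\delta y)<0$.
\item If $\delta x\ne0$, it certifies dual infeasibility: $P\delta x=0$, $A\delta x\in\cC^\infty$ and $q^T\delta x<0$.
\item If $\delta x=0$ and $\delta y=0$, as happens whenever a KKT point exists, then
\[
\norm{Ax^k-z^k}^2+\norm{Px^k+q+A^Ty^k}^2+\norm{z^k-\Pi_\cC(z^k+y^k/\rho)}^2=O(W_k+k^{-\gamma}).
\]
\end{enumerate}
\end{theorem}

Condition \eqref{eq:W} holds for the summable tolerances of \cite{RGN}. It also holds for tolerances $O(k^{-a})$ with $a>\beta/2$, and then the rates are polynomial. Since $\beta/2<1/2$, the choice $c/\sqrt{k+1}$ works for every problem and every $c>0$, without knowledge of $\beta$. No smaller exponent works for all problems.

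\begin{theorem}\label{thm:sharp}
For every $a\in(0,1/2)$ there is a feasible, dual infeasible SDP of the form \eqref{P}, with $P=0$ and $2\times2$ blocks, such that for all $\rho,\sigma,\alpha$ and all initial points we have $\delta x\ne0$ and the following hold.
\begin{enumerate}[(i)]
\item If $\liminf k^a\nu^k>0$, there is a run with exact linear solves for which $(\delta x^k)$ is bounded and $\liminf\dist(A\delta x^k,\cC^\infty)>0$.
\item If $(\nu^k)$ is nonincreasing and $\limsup k^a\nu^k>0$, or if the same is true of $(\mu^k)$, there is a run for which $(\delta x^k)$ does not converge.
\end{enumerate}
\end{theorem}

\begin{corollary}
Let $(\mu^k)$ and $(\nu^k)$ be nonincreasing. Then $(\delta x^k,\delta y^k)$ converges for every problem \eqref{P} and every run if and only if $\mu^k+\nu^k=O(k^{-a})$ for every $a<1/2$.
\end{corollary}
\begin{proof}
For sufficiency, take $a\in(\beta/2,1/2)$ in Theorem \ref{thm:main}, so that $W_k=O(k^{\beta-2a})$. Necessity is Theorem \ref{thm:sharp}(ii).
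\end{proof}

With summable errors, the iterates themselves converge to a KKT point if there is one \cite{EB,RGN}. That conclusion does not extend to nonsummable errors in general. Section \ref{sec:iterates} shows what remains of it.

Section \ref{sec:operator} states the operator result behind Theorem \ref{thm:main}, and \S\ref{sec:proof} deduces the theorem from it. Theorem \ref{thm:sharp} is proved in \S\ref{sec:example}.

\section{The asymptotic behaviour of the ADMM operator}\label{sec:operator}
We use the operator form of ADMM from \cite{BGSB,RGN}. Put $\upsilon^k:=z^k+y^k/\rho$ and $\phi^k:=(x^k,\upsilon^k)$. For $\phi=(x,\upsilon)$ define
\[
\Gamma(\phi,z):=\phi+\alpha\big(\prox_f(x,2z-\upsilon)-(x,z)\big),\qquad T\phi:=\Gamma(\phi,\Pi_\cC\upsilon).
\]
Algorithm 1 then reads
\begin{equation}\label{eq:run}
\phi^{k+1}=\phi^k+\alpha(\tilde x^{k+1}-x^k,\tilde z^{k+1}-z^k)=\Gamma(\phi^k,z^k)+O(\mu^k),\qquad z^{k+1}\approx_{\nu^k}\Pi_\cC\upsilon^{k+1}.
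\end{equation}
Since $\Gamma$ is affine,
\begin{equation}\label{eq:eps}
\phi^{k+1}\approx_{\epsilon_k}T\phi^k,\qquad\epsilon_k=O(\mu^k+\nu^{k-1})\quad(k\ge1).
\end{equation}
In the weighted norm, $T$ is $\alpha/2$-averaged: it equals $(1-\alpha/2)\Id$ plus $\alpha/2$ times the composition of the nonexpansive maps $2\prox_f-\Id$ and $(x,\upsilon)\mapsto(x,2\Pi_\cC\upsilon-\upsilon)$. Because $\cC$ is semialgebraic, so are $\Pi_\cC$ and $T$, by the Tarski--Seidenberg theorem.

For the rest of this section, $T$ is any $\alpha/2$-averaged operator on a Euclidean space. Put
\[
G:=\Id-T,\qquad Q(u,w):=\ip{u-w}{Gu-Gw},\qquad\kappa:=(2-\alpha)/\alpha .
\]
Nonexpansiveness of $\Id-(2/\alpha)G$ gives the first of the following inequalities, and the first implies the second:
\begin{equation}\label{eq:avg}
\norm{Gu-Gw}^2\le\alpha Q(u,w),\qquad(2-\alpha)Q(u,w)\le\norm{u-w}^2-\norm{Tu-Tw}^2 .
\end{equation}
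The closure of the range of $G$ is convex \cite{Pazy}. Its element of minimum norm, denoted $\ell$, therefore satisfies
\begin{equation}\label{eq:ell}
\norm{Gu-\ell}^2\le\norm{Gu}^2-\norm\ell^2\quad\text{for all }u.
\end{equation}

\begin{lemma}\label{lem:step}
If $u^+\approx_\epsilon Tu$, then $\norm{Gu^+}^2+\frac\kappa2\norm{Gu^+-Gu}^2\le\norm{Gu}^2+\frac2\kappa\epsilon^2$.
\end{lemma}
\begin{proof}
Let $e=u^+-Tu$ and $\Delta=Gu^+-Gu$. By \eqref{eq:avg}, $\norm\Delta^2\le\alpha\ip{e-Gu}\Delta$. Hence
\[
\norm{Gu^+}^2-\norm{Gu}^2=2\ip{Gu}\Delta+\norm\Delta^2\le2\epsilon\norm\Delta-\kappa\norm\Delta^2\le\tfrac2\kappa\epsilon^2-\tfrac\kappa2\norm\Delta^2.\qedhere
\]
\end{proof}

We will also need to steer one approximate orbit onto another. Suppose $\bar\phi^{j+1}\approx_{\bar\epsilon_j}T\bar\phi^j$. A sequence $(u^j)$ \emph{pursues} $(\bar\phi^j)$ with radii $R_j$ if $u^{j+1}$ is the point nearest to $\bar\phi^{j+1}$ in the closed ball of radius $R_j$ about $Tu^j$. Nonexpansiveness gives
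\begin{equation}\label{eq:pursuit}
\norm{u^{j+1}-\bar\phi^{j+1}}\le\max\{\norm{u^j-\bar\phi^j}+\bar\epsilon_j-R_j,\ 0\}.
\end{equation}
The idea of closing a gap in small instalments along a nonexpansive iteration appears in the shift-reduction argument of \cite{FMTT}.

\begin{theorem}\label{thm:operator}
Let $T$ be averaged and semialgebraic. There are $\beta\in(0,1)$ and $\gamma>0$, depending only on $T$, such that the following holds. If $\phi^{k+1}\approx_{\epsilon_k}T\phi^k$ and the sums $E_k:=\sum_{k-k^\beta\le j<k}\epsilon_j^2$ are bounded, then
\[
\norm{G\phi^k-\ell}^2\le\tfrac2\kappa E_k+O(k^{-\gamma}).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{remark}\label{rem:hilbert}
Averagedness in a Hilbert space is not enough. On the space of square-summable complex sequences, let $T$ multiply coordinate $l$ by $\lambda=(1+e^{\mathrm i/\sqrt K})/2$, where $K=2^l$. Start from $0$, and for $K\le j<2K$ add the error $(2K)^{-1/2}(\lambda/|\lambda|)^j$ to coordinate $l$. At time $2K$ this coordinate has modulus at least $|\lambda|^K\sqrt{K/2}\ge\frac78\sqrt{K/2}$, while $|1-\lambda|\ge1/(\pi\sqrt K)$. So $G\phi^k\not\to0=\ell$, although the errors are at most $j^{-1/2}$.
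\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
Take $\beta$ and $\gamma$ from Theorem \ref{thm:operator}, and write $-\ell=(d_x,d_\upsilon)$. We have $\delta\phi^k\approx_{\epsilon_k}-G\phi^k$. By \eqref{eq:eps}, each of $E_k,E_{k+1},\epsilon_k^2,\epsilon_{k+1}^2$ is $O(W_k)$. Thus
\begin{equation}\label{eq:dphi}
\norm{\delta\phi^k+\ell}^2+\norm{\delta\phi^{k+1}+\ell}^2=O(W_k+k^{-\gamma}).
\end{equation}
Substituting $(\tilde x^{k+1},\tilde z^{k+1})=(x^k,z^k)+\delta\phi^k/\alpha$ into the equations defining $\prox_f$ gives
\begin{align}
z^k-Ax^k&=(A\delta x^k-\delta\upsilon^k)/\alpha+O(\mu^k),\label{eq:pres}\\
Px^k+q+A^Ty^k&=-\big((P+\sigma I)\delta x^k+\rho A^T\delta\upsilon^k\big)/\alpha+O(\mu^k).\label{eq:dres}
\end{align}
Subtract \eqref{eq:pres} at $k$ from \eqref{eq:pres} at $k+1$, and use $y^k=\rho(\upsilon^k-z^k)$. This yields
\begin{equation}\label{eq:dy}
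\delta y^k=\rho(\delta\upsilon^k-A\delta x^k)+O\big(\norm{\delta\phi^{k+1}-\delta\phi^k}+\mu^k+\mu^{k+1}\big).
\end{equation}
By \eqref{eq:dphi} and \eqref{eq:dy}, $(\delta x^k,\delta y^k)$ tends to $(d_x,\rho(d_\upsilon-Ad_x))$ at the rate stated in \eqref{eq:rate}. The argument applies to exact runs too, so this limit is $(\delta x,\delta y)$. This proves \eqref{eq:rate}.

Statements (i) and (ii) concern only the limits of the exact algorithm, and are \cite[Theorem 5.1]{BGSB}. For (iii), the formula for the limit shows that $(\delta x,\delta y)=0$ if and only if $\ell=0$. A KKT point $(x,z,y)$ gives the fixed point $(x,z+y/\rho)$ of $T$, and hence $\ell=0$. When $\ell=0$, the first two residuals are bounded by \eqref{eq:dphi}--\eqref{eq:dres}, and the third has norm at most $\nu^{k-1}$. \qed

\subsection{Convergence of the iterates}\label{sec:iterates}
Any nonsummable sequence $(\nu^k)$ allows the iterates to drift. Take $P=q=0$, $A=1$ and $\cC=\R_+$, with exact linear solves and $z^k=\Pi_\cC\upsilon^k+\nu^{k-1}$. Then $y^k\le-\rho\nu^{k-1}$, and \eqref{eq:dres} shows that $\sigma x^k+\rho\upsilon^k\to\infty$.

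A standard stability argument, in the spirit of \cite{Zas}, recovers convergence when the KKT point is unique. It also shows that the threshold $1/2$ does not arise for linear or quadratic programs.

\begin{proposition}
Let $\mu^k,\nu^k\to0$. Suppose that the set of KKT points is nonempty and bounded, or that $\cC$ is polyhedral. Then $(\delta x^k,\delta y^k)\to(\delta x,\delta y)$. If KKT points exist, the distance from $(x^k,z^k,y^k)$ to the set of KKT points tends to zero.
\end{proposition}
\begin{proof}
Let $\cF=G^{-1}(\ell)$ and fix $r>0$. By \eqref{eq:pres}--\eqref{eq:dres}, fixed points of $T$ correspond to KKT points under the Lipschitz map $(x,\upsilon)\mapsto(x,\Pi_\cC\upsilon,\rho(\upsilon-\Pi_\cC\upsilon))$.

In both cases $\cF$ is nonempty and $\norm{Gu-\ell}$ is bounded away from zero on $\{u:\dist(u,\cF)=r\}$. In the first case this follows from compactness. In the second, $G$ is piecewise affine and so has closed range, and $\dist(u,\cF)=O(\norm{Gu-\ell})$ uniformly for $Gu$ near $\ell$ by \cite[Proposition 1]{Rob}.

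Lemma \ref{lem:step} and \eqref{eq:ell} give $T\cF\subseteq\cF$. By \eqref{eq:avg}, there is then $c>0$ such that $\dist(Tu,\cF)\le r-c$ whenever $\dist(u,\cF)=r$. If $\dist(u,\cF)>r$, apply this to the point at distance $r$ from $\cF$ on a shortest segment from $u$ to $\cF$. Nonexpansiveness gives $\dist(Tu,\cF)\le\dist(u,\cF)-c$. Hence
\[
\dist(\phi^{k+1},\cF)\le\max\{\dist(\phi^k,\cF)-c,\ r\}+\epsilon_k,
\]
and $\limsup\dist(\phi^k,\cF)\le r$. Since $r$ is arbitrary, $\dist(\phi^k,\cF)\to0$ and $G\phi^k\to\ell$. The claims follow from \eqref{eq:dy} and the correspondence above.
\end{proof}

\section{Semidefinite programs that approach the threshold}\label{sec:example}
Fix an integer $p\ge2$, and put $N=2^{p+1}$ and $a_p=\frac12-\frac1N$. Consider the following SDP in the variables $h,x_0,x_1^\pm,\dots,x_p^\pm$, where $x_0^\pm:=x_0$:
\begin{equation}\label{eq:sdp}
\begin{array}{ll}
\text{minimize}&-h-x_p^+-x_p^-\\[4pt]
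\text{subject to}&\begin{bmatrix}h&x_0\\x_0&1\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}h&x_j^\pm\\x_j^\pm&x_{j-1}^\pm\end{bmatrix}\succeq0\quad(j=1,\dots,p).
\end{array}
\end{equation}
Each of the two branches is a tower of geometric means, a familiar device in conic modelling \cite{BN}. Let $x$ collect all the variables, and write the constraints as $Ax+B\in\cK$, where $\cK$ is a product of $2\times2$ semidefinite cones. Then $\cC=\cK-B$. The origin is feasible, and the coordinate vector $e_h$ certifies dual infeasibility. The map $A$ is injective and $M=\sigma I+\rho A^TA$ is diagonal. Its entries $M_h,M_0,\dots,M_p$ are the same on both branches.

We will make the branches oscillate in opposite phase, so that their effects on the shared variable $x_0$ cancel. The oscillation is first built in continuous time, and then converted into a run of Algorithm 1.

\subsection{An oscillating curve}
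For large $t$, put $s=t^{-1/N}$ and $\theta=t^{-a_p}$. Note that $s\theta=t^{-1/2}$ and $1/(\theta t)=s^2\theta$.

\begin{lemma}\label{lem:curve}
There are a function $\omega(t)\asymp\theta$ and a constant $c\ne0$ with the following property. For every antiderivative $\Phi$ of $\omega$ there are smooth curves $x(t)$ and $Z(t),Y(t)\in\cK$, defined for large $t$, such that $\ip ZY=0$ and
\begin{align}
M\dot x&=A^TY-q+O(\theta),\label{eq:F1}\\
Z&=Ax+B+\dot Y/\rho+O(\theta),\label{eq:F2}\\
\ddot x&=O(\theta),\qquad\ddot Y=O(\theta),\label{eq:F3}\\
\dot x&=e_h/M_h+c\,(e_p^+-e_p^-)\sin\Phi+o(1),\qquad x/t\to e_h/M_h.\label{eq:F4}
\end{align}
Here $e_p^\pm$ are the coordinate vectors of $x_p^\pm$.
\end{lemma}
\begin{proof}
Call a function \emph{slow} if it is an integer power of $s$ times a function analytic at $s=0$. The $i$th derivative in $t$ of a slow function $g$ is $O(|g|t^{-i})$. For a positive slow $g$, write $F\prec g$ if $F^{(i)}=O(g\theta^i)$ for $i=0,1,2$. These bounds may be added and multiplied.

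The blocks of $Z$ and $Y$ will be positive multiples of the mutually orthogonal semidefinite matrices
\[
V(\tau)=\begin{bmatrix}1&\tau\\\tau&\tau^2\end{bmatrix},\qquad V^\perp(\tau)=\begin{bmatrix}\tau^2&-\tau\\-\tau&1\end{bmatrix}.
\]

\medskip\noindent\emph{Part 1: The centre of the oscillation.}
Let $H$ and $U$ be polynomials, to be chosen, with $H(0)=1/M_h$ and $U(0)=M_h^{1/N}$. Set
\[
h=tH(s),\qquad\tau_j=(sU(s))^{2^{p-j}},\qquad x_j=h\tau_j\qquad(0\le j\le p).
\]
Then $\tau_{j-1}=\tau_j^2$ and $\tau_0^2=U^N/t$. Define $\lambda_{p+1}=1$ and
\begin{equation}\label{eq:lambda}
2\tau_j\lambda_j=\lambda_{j+1}-M_j\dot x_j\quad(1\le j\le p),\qquad2\tau_0\lambda_0=2\lambda_1-M_0\dot x_0 .
\end{equation}
We have $\frac{d}{dt}(tF(s))=(\mathcal DF)(s)$, where $\mathcal Ds^i=(1-i/N)s^i$. In particular $\dot x_j=\mathcal D(H\tau_j)$. The quantities $\psi_j:=\lambda_j\tau_j^2$ satisfy
\[
2\psi_p=\tau_p-M_p\tau_p\dot x_p,\qquad2\psi_j=\psi_{j+1}-M_j\tau_j\dot x_j\ \ (1\le j<p),\qquad2\psi_0=2\psi_1-M_0\tau_0\dot x_0 .
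\]
So each $\psi_j$ is a polynomial in $s$ with zero constant term and positive linear coefficient. Its coefficient of $s^i$ involves only the coefficients of $H$ and $U$ of order less than $i$.

We choose $H$ and $U$ so that, modulo $s^{N/2}$,
\[
M_h\mathcal DH=1+\psi_0+2\sum_{j=1}^p\psi_j,\qquad HU^N=1+\rho^{-1}\mathcal D(\psi_0U^{-N}).
\]
The constant terms already agree. For $i=1,\dots,N/2-1$ in turn, the first equation determines the $i$th coefficient of $H$, because $1-i/N\ne0$. The second then determines the $i$th coefficient of $U$, because $NH(0)U(0)^{N-1}\ne0$. Since $\lambda_0=t\psi_0U^{-N}$ and $s^{N/2}=O(\theta)$, we obtain
\begin{equation}\label{eq:centre}
M_h\dot h=1+\psi_0+2\sum_{j=1}^p\psi_j+O(\theta),\qquad h\tau_0^2=1+\dot\lambda_0/\rho+O(\theta).
\end{equation}
All these functions are slow. From $\psi_j\asymp s$ we get, for $1\le j\le p$,
\begin{equation}\label{eq:sizes}
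\lambda_1\asymp1/\theta,\qquad\lambda_{j+1}\asymp\tau_j\lambda_j,\qquad\lambda_j=O(1/\theta),\qquad1/\lambda_j=O(1).
\end{equation}

\medskip\noindent\emph{Part 2: A mode of low frequency.}
Define the $p\times p$ matrix $J$ by
\[
(J\xi)_j=\xi_{j-1}-2\tau_j\xi_j,\qquad\text{so that}\qquad(J^T\eta)_j=\eta_{j+1}-2\tau_j\eta_j,
\]
with the convention $\xi_0=\eta_{p+1}=0$. Let $\bar M$ and $D$ be the diagonal matrices with entries $M_j$ and $(1+2\tau_j^2)/\rho$, $1\le j\le p$.

The matrix $\tilde J=D^{-1/2}J\bar M^{-1/2}$ is analytic in $s$ and has rank $p-1$ at $s=0$. Near $s=0$, the common smallest eigenvalue of $\tilde J^T\tilde J$ and $\tilde J\tilde J^T$ is therefore simple, with analytic unit eigenvectors $\tilde u$ and $\tilde w$. Put $\omega=\tilde w^T\tilde J\tilde u$, $u=\bar M^{-1/2}\tilde u$ and $w=D^{-1/2}\tilde w$. Then
\[
Ju=\omega Dw,\qquad J^Tw=\omega\bar Mu .
\]
The other singular values of $\tilde J$ are $\asymp1$, so $|\omega|\asymp|\det J|\asymp s^{2^p-1}=\theta$. Choose the sign of $\tilde w$ so that $\omega>0$ for large $t$. At $s=0$, only the last entry of $u$ is nonzero.

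We have $u_{j-1}=2\tau_ju_j+O(\theta)$ and $w_{j+1}=2\tau_jw_j+O(\theta)$. Using $\theta\asymp\tau_0/s$ and \eqref{eq:sizes}, induction from $u_p=O(1)$ and $w_1=O(1)$ gives $u_j=O(\tau_j/s)$ and $w_j=O(\theta\lambda_j)$.

For a small constant $\varepsilon>0$ define
\[
\xi=\frac\varepsilon\theta\,u\cos\Phi,\qquad\eta=-\frac\varepsilon\theta\,w\sin\Phi,\qquad\chi=-\frac{\varepsilon\omega}{\rho\theta}\,w\cos\Phi .
\]
Since $\cos\Phi\prec1$ and $\sin\Phi\prec1$,
\begin{equation}\label{eq:modebounds}
\xi_j\prec\sqrt t\,\tau_j,\qquad\eta_j\prec\lambda_j,\qquad\chi_j\prec\theta\lambda_j=O(1).
\end{equation}
Fix $\varepsilon$ so small that $|\eta_j|\le\lambda_j/2$ for large $t$, whatever the phase. The amplitudes $u/\theta$ and $w/\theta$ have derivatives $O(1/(\theta t))=O(\theta)$. Hence
\begin{equation}\label{eq:mode}
\bar M\dot\xi=J^T\eta+O(\theta),\qquad\dot\eta=\rho\chi+O(\theta),\qquad\xi_{j-1}-2\tau_j\xi_j+(1+2\tau_j^2)\chi_j=0 .
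\end{equation}

\medskip\noindent\emph{Part 3: Nonlinear corrections.}
We describe the branch $+$. The branch $-$ is obtained by changing the signs of $\xi,\eta,\chi$. Set $\hat x_p=x_p+\xi_p$ and, for $j=p,\dots,1$,
\begin{equation}\label{eq:xhat}
\hat\tau_j=(\hat x_j-\tau_j\chi_j)/h,\qquad\hat x_{j-1}=h\hat\tau_j^2-\chi_j .
\end{equation}
Let $c_j=\hat x_j-x_j-\xi_j$, so that $c_p=0$. The last identity in \eqref{eq:mode} gives
\[
h(\hat\tau_j-\tau_j)=\xi_j+c_j-\tau_j\chi_j,\qquad c_{j-1}=2\tau_jc_j+h(\hat\tau_j-\tau_j)^2 .
\]
By \eqref{eq:modebounds} and downward induction,
\begin{equation}\label{eq:cbound}
c_j\prec\tau_j\quad(0\le j\le p),\qquad\hat\tau_j-\tau_j\prec t^{-1/2}\tau_j\quad(1\le j\le p).
\end{equation}
Next set $\hat\lambda_1=\lambda_1+\eta_1$ and, for $j=1,\dots,p$,
\begin{equation}\label{eq:lhat}
\hat\lambda_{j+1}=2\hat\tau_j\hat\lambda_j+M_j\dot x_j+(J^T\eta)_j .
\end{equation}
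Let $d_j=\hat\lambda_j-\lambda_j-\eta_j$, so that $d_1=0$. By \eqref{eq:lambda}, $d_{j+1}=2\hat\tau_jd_j+2(\hat\tau_j-\tau_j)(\lambda_j+\eta_j)$. Upward induction with \eqref{eq:sizes} gives
\begin{equation}\label{eq:dbound}
d_j\prec t^{-1/2}\lambda_j\qquad(1\le j\le p+1).
\end{equation}
In particular $\hat\lambda_j>0$ for large $t$. The two recursions also match the data at their far ends:
\begin{equation}\label{eq:ends}
\hat x_0=x_0+O(\theta),\qquad\hat\lambda_{p+1}=1+O(\theta).
\end{equation}

\medskip\noindent\emph{Part 4: Verification.}
Let $x(t)$ have the components $h$, $x_0$ and $\hat x_j^\pm$ for $1\le j\le p$. Define the blocks
\[
Z_0=hV(\tau_0),\quad Y_0=\lambda_0V^\perp(\tau_0),\qquad Z_j^\pm=hV(\hat\tau_j^\pm),\quad Y_j^\pm=\hat\lambda_j^\pm V^\perp(\hat\tau_j^\pm).
\]
Then $Z,Y\in\cK$ and $\ip ZY=0$.

Consider \eqref{eq:F1} one component at a time. By \eqref{eq:ends}, the $x_j^+$ component of $A^TY-q$ is $\hat\lambda_{j+1}-2\hat\tau_j\hat\lambda_j+O(\theta)$. By \eqref{eq:lhat}, \eqref{eq:mode} and $\dot c_j=O(\theta)$, this equals $M_j(\dot x_j+\dot\xi_j+\dot c_j)+O(\theta)$, as required. The branch $-$ is identical. The $x_0$ component holds exactly by \eqref{eq:lambda}, because $\hat\lambda_1^++\hat\lambda_1^-=2\lambda_1$. For the $h$ component, \eqref{eq:cbound} and \eqref{eq:dbound} show that the upper left entry of $Y_j^\pm$ is $\psi_j\pm\eta_j\tau_j^2+O(\theta)$. Summing over the blocks and using \eqref{eq:centre} completes \eqref{eq:F1}.

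For \eqref{eq:F2}, the same bounds give $Y_j^+-(\lambda_j+\eta_j)V^\perp(\tau_j)\prec t^{-1/2}\lambda_j=O(1)$. Differentiating, and using \eqref{eq:mode} and $\lambda_j/t=O(\theta)$, we find
\[
\dot Y_j^+/\rho=\chi_jV^\perp(\tau_j)+O(\theta).
\]
The upper left entry is $O(\theta)$, since $\chi_j\tau_j^2=O(\theta\psi_j)$. On the other hand, \eqref{eq:xhat} says that
\[
Z_j^+=\begin{bmatrix}h&\hat x_j-\tau_j\chi_j\\\hat x_j-\tau_j\chi_j&\hat x_{j-1}+\chi_j\end{bmatrix}.
\]
With \eqref{eq:ends}, this proves \eqref{eq:F2} for the branch $+$, and likewise for the branch $-$. In the remaining block, the entries of $\dot Y_0$ other than $\dot\lambda_0$ are $O(\lambda_0\tau_0/t)=O(\theta)$, so \eqref{eq:F2} follows from \eqref{eq:centre}.

The slow functions $h,x_j,Y_0$ are $O(t)$, and so have second derivatives $O(1/t)$. Also $\hat x_j^\pm-x_j\prec1/\theta$ and $Y_j^\pm\prec1/\theta$. This proves \eqref{eq:F3} and the limit of $x/t$. Finally, $\dot h\to1/M_h$, $\dot x_j\to0$, $\dot c_j\to0$ and $\dot\xi=-\varepsilon(\omega/\theta)u\sin\Phi+o(1)$. So \eqref{eq:F4} holds with $c=-\varepsilon\lim(\omega u_p/\theta)\ne0$.
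\end{proof}

\subsection{From the curve to a run of ADMM}
\begin{lemma}\label{lem:discrete}
The curve $\phi(t)=(x,\ Z-B-Y/\rho)$ satisfies $\phi(t+\alpha)=T\phi(t)+O(\theta)$.
\end{lemma}
\begin{proof}
Subtract \eqref{eq:F1} at $t$ from \eqref{eq:F1} at $t+\alpha$, and do the same for \eqref{eq:F2}. With \eqref{eq:F3}, this gives $A^T\dot Y=O(\theta)$ and $Z(t+\alpha)-Z(t)=\alpha A\dot x+O(\theta)$. Thus
\[
\phi(t+\alpha)-\phi(t)=\alpha(\dot x,\ A\dot x-\dot Y/\rho)+O(\theta).
\]
Complementarity gives $z:=\Pi_\cC(Z-B-Y/\rho)=Z-B$. Therefore $T\phi-\phi=\alpha(\tilde x-x,A\tilde x-z)$, where
\[
M(\tilde x-x)=\rho A^T(z-Ax)+A^TY-q=A^T\dot Y+M\dot x+O(\theta).
\]
So $\tilde x-x=\dot x+O(\theta)$, and then $A\tilde x-z=A\dot x-\dot Y/\rho+O(\theta)$ by \eqref{eq:F2}.
\end{proof}

The next lemma shows that errors in the projection alone can reproduce the $x$ component of any approximate orbit.

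\begin{lemma}\label{lem:realize}
Let $A$ be injective, and let $u^{j+1}=Tu^j+e^j$ for $j\ge k_0$. There is a sequence $\phi^{j+1}=\Gamma(\phi^j,z^j)$ with $\phi^{k_0}=u^{k_0}$, such that $\phi^j=(x^j,\upsilon^j)$ has the same $x$ component as $u^j$ and
\[
\norm{z^j-\Pi_\cC\upsilon^j}\le C\sum_{i=k_0}^j(1-\alpha/2)^{j-i}\norm{e^i}.
\]
The constant $C$ depends only on the problem and on $\rho,\sigma,\alpha$.
\end{lemma}
\begin{proof}
Write $u^j=(x^j,w^j)$ and $e^j=(e_x^j,e_w^j)$. Since $A^T$ is surjective, we can choose $g^j=O(\norm{e^j})$ with $\alpha\rho M^{-1}A^Tg^j=e_x^j$. Put $d^{k_0}=0$ and
\[
d^{j+1}=(1-\tfrac\alpha2)d^j+Ae_x^j-e_w^j-\tfrac\alpha2g^j,\qquad\upsilon^j=w^j+d^j,\qquad z^j=\Pi_\cC w^j+\tfrac12(d^j+g^j).
\]
Then $2z^j-\upsilon^j=2\Pi_\cC w^j-w^j+g^j$, and so
\[
\Gamma(\phi^j,z^j)=Tu^j+\big(e_x^j,\ d^j+Ae_x^j-\tfrac\alpha2(d^j+g^j)\big)=u^{j+1}+(0,d^{j+1})=\phi^{j+1}.
\]
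The bound follows from $\norm{z^j-\Pi_\cC\upsilon^j}\le\frac32\norm{d^j}+\frac12\norm{g^j}$ and the recursion for $d^j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}
Choose $p$ and $b$ with $a<b<a_p$. The problem is the product of two independent copies of \eqref{eq:sdp}, on which $T$ acts separately. Apply Lemma \ref{lem:curve} with phase $\Phi$ in the first copy and $\Phi+\pi/2$ in the second. Put $\bar\phi^k=(\bar x^k,\bar\upsilon^k):=\phi(\alpha k)$. By Lemma \ref{lem:discrete}, for large $k$,
\[
\norm{\bar\phi^{k+1}-T\bar\phi^k}\le C_0k^{-a_p}.
\]
Every exact orbit of $T$ is therefore within $O(k^{1-a_p})$ of $\bar\phi^k$ at time $k$. By \eqref{eq:F4}, $\delta x=\lim\bar x^k/k\ne0$.

By \eqref{eq:F3}, $\delta\bar x^k=\alpha\dot x(\alpha k)+o(1)$, which is bounded. Let $d$ be any limit point of this sequence. By \eqref{eq:F4}, in at least one copy the last block of the branch $+$ of $Ad$ has a zero lower right entry and an off-diagonal entry of modulus at least $\alpha|c|/\sqrt2$. So $Ad\notin\cC^\infty$, and by compactness
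\begin{equation}\label{eq:bad}
\liminf\dist(A\delta\bar x^k,\cC^\infty)>0 .
\end{equation}

\emph{(i)} Run the algorithm exactly until a large time $k_0$. From $u^{k_0}=\phi^{k_0}$, let $(u^j)$ pursue $(\bar\phi^j)$ with radii $j^{-b}$. The terms $j^{-b}-C_0j^{-a_p}$ are positive and have infinite sum, so \eqref{eq:pursuit} gives $u^j=\bar\phi^j$ for all large $j$. Lemma \ref{lem:realize} produces iterates with exact linear solves and projection errors $O(j^{-b})$, with a constant independent of $k_0$. For large $k_0$ these errors are at most $\nu^{j-1}$, so by \eqref{eq:run} the iterates form a run. Eventually $x^j=\bar x^j$, and \eqref{eq:bad} proves the claim.

\emph{(ii)} Suppose that $\nu^K\ge c_0K^{-a}$ for some $c_0>0$ and infinitely many $K$. Given any finite initial part of a run, take such a $K$ very large, and continue exactly until time $\lfloor K/2\rfloor$. The distance to $\bar\phi^{\lfloor K/2\rfloor}$ is then $O(K^{1-a_p})$. Pursue $(\bar\phi^j)$ with radius $K^{-b}$ until time $K$. By \eqref{eq:pursuit}, $u^j=\bar\phi^j$ for $3K/4\le j\le K$. Lemma \ref{lem:realize} reproduces the $x$ component with projection errors $O(K^{-b})$. These are at most $\nu^K$, and so are admissible by monotonicity.

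Over $3K/4\le j<K$, the phase $\Phi(\alpha j)$ increases by more than $2\pi$, in steps of size $o(1)$. The $x_p^+$ component of $\delta x^j$ therefore comes within $\alpha|c|/2$ of both $\alpha c$ and $-\alpha c$. Repeating this extension indefinitely gives a run for which $(\delta x^k)$ does not converge.

If the hypothesis holds for $(\mu^k)$ instead, use exact projections and add $(u^{j+1}-Tu^j)/\alpha$ to the result of the linear solve. By \eqref{eq:run} this gives $\phi^j=u^j$, and the same argument applies. \qed

\section{Conclusions}
Nonincreasing tolerances preserve the limits used for infeasibility detection on all SDPs exactly when they are at most $k^{-1/2+o(1)}$. In the implementation of \cite{RGN}, the eigensolver tolerance $10/k^{1.01}$ can thus be relaxed to a multiple of $1/\sqrt k$ without losing certificates or vanishing KKT residuals. As in that paper, this presumes that the tolerance controls the whole projection error, including any missed eigenvalues.

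Our proof gives no explicit values for $\beta$ and $\gamma$, and the errors in Theorem \ref{thm:sharp} are chosen adversarially. It remains open how $\beta$ depends on the size of the SDP, and whether the particular errors made by Rayleigh--Ritz projections allow still looser tolerances.

\appendix
\section{Approximate iterations of semialgebraic averaged operators}\label{app}
Throughout, $T$ is $\alpha/2$-averaged and semialgebraic, and $G,Q,\kappa,\ell$ are as in \S\ref{sec:operator}. We use three standard facts \cite{BCR,DM}.
\begin{enumerate}[(S1)]
\item Sets defined by first-order formulas from semialgebraic sets are semialgebraic.
\item A semialgebraic family of nonempty sets has a semialgebraic selection.
\item For large $t$, a semialgebraic function of one variable equals a convergent Puiseux series $\sum_{i\ge i_0}c_it^{-i/n}$, which may be differentiated term by term.
\end{enumerate}

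We first bound the residual of the exact iteration.

\begin{lemma}\label{lem:exact}
There is $\gamma_0>0$ such that $\norm{GT^ku}^2\le\norm\ell^2+O(k^{-\gamma_0})$ for every $u$.
\end{lemma}
\begin{proof}
Starting from any $w$, pursue the orbit $(T^ju)$ with radius $\norm{u-w}/k$. By \eqref{eq:pursuit} the pursuer is at $T^ku$ at time $k$. Lemma \ref{lem:step} then gives
\[
\norm{GT^ku}^2\le\norm{Gw}^2+\frac{2\norm{u-w}^2}{\kappa k}.
\]
The function $R\mapsto\min_{\norm w\le R}\norm{Gw}^2-\norm\ell^2$ is semialgebraic and tends to zero. By (S3) it is $O(R^{-c})$ for some $c>0$. Take $R=k^{1/4}$.
\end{proof}

The next lemma is the main step. On a rotation of radius $R$ and unit speed, $Q$ vanishes while the inner product in \eqref{eq:circ} can be of order $R$. The lemma says that, within distance about $t$ of the origin, such a radius must be smaller than $\sqrt t$ by a power of $t$.

\begin{lemma}\label{lem:three}
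There is $\zeta\in(0,1/2]$ such that the following holds for all large $t$, with $\Theta=t^\zeta$. If three points $u_1,u_2,u_3$ satisfy
\begin{equation}\label{eq:config}
\norm{u_i}\le\Theta t,\qquad\norm{Gu_i}\le\Theta,\qquad\norm{u_i-u_j}\le\Theta\sqrt t,\qquad Q(u_i,u_j)\le\Theta
\end{equation}
for all $i,j$, then
\begin{equation}\label{eq:circ}
|\ip{u_1-u_2}{Gu_1-Gu_3}|<\sqrt t/\Theta .
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of pairs $(t,\Theta)\in[1,\infty)^2$ for which some triple satisfies \eqref{eq:config} and violates \eqref{eq:circ}. It is semialgebraic, and increasing $\Theta$ preserves membership. The function
\[
\Theta_*(t)=\inf\big(\{\Theta:(t,\Theta)\in\Sigma\}\cup\{t\}\big)
\]
is semialgebraic. By (S3), either $\Theta_*(t)>t^\zeta$ for some $\zeta\in(0,1/2]$ and all large $t$, or $\Theta_*$ is bounded. The first alternative is the lemma, so assume the second.

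There is then a constant $\Theta$ with $(t,\Theta)\in\Sigma$ for all large $t$. By (S2), choose corresponding triples $u_i(t)$ semialgebraically, and put $g_i(t)=Gu_i(t)$. Since $u_i=O(t)$ and $g_i=O(1)$, their Puiseux series give
\begin{equation}\label{eq:puiseux}
u_i'=O(1),\qquad u_i''=o(1/t),\qquad g_i'=o(1/t),\qquad g_i''=o(1/t^2).
\end{equation}

We now use monotonicity between triples at different values of $t$. Fix $i,j$ and define
\[
F_t(r)=\ip{u_i(t)-u_j(r)}{g_i(t)-g_j(r)} .
\]
Then $F_t\ge0$ by \eqref{eq:avg}, and $F_t(t)\le\Theta$. By \eqref{eq:puiseux}, uniformly for $|r-t|\le t/2$,
\[
F_t''(r)=2\ip{u_j'(r)}{g_j'(r)}-\ip{u_j''(r)}{g_i(t)-g_j(r)}-\ip{u_i(t)-u_j(r)}{g_j''(r)}=o(1/t).
\]
We bound $F_t'(t)$ as in Glaeser's inequality for nonnegative functions. For each fixed $R>0$, Taylor's formula gives
\[
0\le F_t(t\pm R\sqrt t)\le\Theta\pm R\sqrt t\,F_t'(t)+o(1).
\]
So $\limsup\sqrt t\,|F_t'(t)|\le\Theta/R$ for every $R$, that is, $F_t'(t)=o(t^{-1/2})$.

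With all functions evaluated at $t$,
\[
F_t'(t)=-\ip{u_j'}{g_i-g_j}-\ip{u_i-u_j}{g_j'} .
\]
The last term is $O(\sqrt t)\,o(1/t)$. Hence $\ip{u_j'}{g_i-g_j}=o(t^{-1/2})$ for all $i,j$. Subtracting the case $i=3$ from the case $i=1$ gives $\ip{u_j'}{g_1-g_3}=o(t^{-1/2})$ for every $j$, and therefore
\[
\ip{u_1'-u_2'}{g_1-g_3}=o(t^{-1/2}).
\]
Finally, $u_1-u_2$ is a Puiseux series that is $O(\sqrt t)$, so $u_1-u_2=2t(u_1'-u_2')+o(\sqrt t)$. It follows that $\ip{u_1-u_2}{g_1-g_3}=o(\sqrt t)$. This contradicts the choice of triples that violate \eqref{eq:circ}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:operator}]
Put $\beta=1-\zeta/4$ and $\gamma=\min\{\zeta/4,\gamma_0\}$. Let $k$ be large, and set
\[
L=k^{\zeta/4},\qquad m=\lfloor\sqrt k/L^3\rfloor,\qquad r^j=G\phi^j .
\]
Then $k^\beta=k/L$, and $m\to\infty$ because $L\le k^{1/8}$. All implied constants below are independent of $k$.

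\medskip\noindent\emph{Part 1: Rough bounds.}
The integers in $[k/2,k)$ are covered by $O(L)$ of the windows that define the bounded sums $E_i$. Summing over dyadic intervals gives $\sum_{j<k}\epsilon_j^2=O(L)$. By Lemma \ref{lem:step}, both $\max_{j\le k}\norm{r^j}^2$ and $\sum_{j<k}\norm{r^{j+1}-r^j}^2$ are $O(L)$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:l1}
\sum_{j<k}\big(\epsilon_j+\norm{r^{j+1}-r^j}\big)=O(\sqrt{kL}).
\end{equation}

\medskip\noindent\emph{Part 2: Three orbits.}
For $0\le j\le k-m$ let
\[
u_1^j=\phi^j,\qquad u_2^j=\phi^{j+m},\qquad u_3^j=T^j\phi^0 .
\]
These are approximate orbits of $T$, each with total error $O(\sqrt{kL})$. Their initial points are within $\norm{\phi^m-\phi^0}=O(m\sqrt L+\sqrt{kL})=O(\sqrt{kL})$ of each other. By nonexpansiveness and Part 1,
\begin{equation}\label{eq:orbits}
\norm{u_i^j-u_l^j}=O(\sqrt{kL}),\qquad\norm{u_i^j}=O(k\sqrt L),\qquad\norm{Gu_i^j}=O(\sqrt L).
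\end{equation}
For a fixed pair of orbits, let $D_j$ be their distance at time $j$, and let $\tilde\epsilon_j$ be the sum of their two error bounds at that step. Then \eqref{eq:avg} gives
\[
(2-\alpha)Q(u_i^j,u_l^j)\le D_j^2-D_{j+1}^2+2D_{j+1}\tilde\epsilon_j .
\]
Define the nonnegative quantities
\[
Q_j=\sum_{i<l}Q(u_i^j,u_l^j),\qquad b_j=\sum_{i=j}^{j+m-1}\big(\epsilon_i+\norm{r^{i+1}-r^i}\big).
\]
Summing the previous inequality, and using \eqref{eq:l1} and \eqref{eq:orbits}, we obtain
\[
\sum_{j<k-m}Q_j=O(kL),\qquad\sum_{j<k-m}b_j=O(m\sqrt{kL})=O(kL^{-5/2}).
\]
The range $k-k/L\le j<k-m$ contains at least $k/(2L)$ integers. By Markov's inequality, one of them satisfies both
\[
Q_j=O(L^2)\qquad\text{and}\qquad b_j=O(L^{-3/2}).
\]
Fix this $j$.

\medskip\noindent\emph{Part 3: The residual at times $j$ and $k$.}
By \eqref{eq:orbits} and the choice of $j$, the triple $(u_1^j,u_2^j,u_3^j)$ satisfies \eqref{eq:config} with $t=k$ and $\Theta=k^\zeta=L^4$, once $k$ is large. Writing $g=GT^j\phi^0$, Lemma \ref{lem:three} gives
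\[
|\ip{\phi^j-\phi^{j+m}}{r^j-g}|\le\sqrt k/L^4 .
\]
Since $\phi^i-\phi^{i+1}\approx_{\epsilon_i}r^i$, we also have $(\phi^j-\phi^{j+m})/m\approx_{b_j}r^j$. Therefore
\[
\ip{r^j}{r^j-g}\le\frac{\sqrt k}{mL^4}+b_j\norm{r^j-g}=O(1/L).
\]
As $j\ge k/2$, Lemma \ref{lem:exact} now yields
\[
\norm{r^j}^2\le\norm g^2+2\ip{r^j}{r^j-g}\le\norm\ell^2+O(k^{-\gamma}).
\]
Since $j\ge k-k^\beta$, summing Lemma \ref{lem:step} from $j$ to $k-1$ gives $\norm{r^k}^2\le\norm{r^j}^2+2E_k/\kappa$. The theorem follows from \eqref{eq:ell}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBR} J.-B. Baillon, R. E. Bruck, S. Reich. On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. \emph{Houston J. Math.} 4 (1978).
\bibitem{BGSB} G. Banjac, P. Goulart, B. Stellato, S. Boyd. Infeasibility detection in the alternating direction method of multipliers for convex optimization. \emph{J. Optim. Theory Appl.} 183 (2019).
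\bibitem{BL} G. Banjac, J. Lygeros. On the asymptotic behavior of the Douglas--Rachford and proximal-point algorithms for convex optimization. \emph{Optim. Lett.} 15 (2021).
\bibitem{BN} A. Ben-Tal, A. Nemirovski. \emph{Lectures on Modern Convex Optimization}. SIAM, 2001.
\bibitem{BCR} J. Bochnak, M. Coste, M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BCP} M. Bravo, R. Cominetti, M. Pavez-Sign\'e. Rates of convergence for inexact Krasnosel'skii--Mann iterations in Banach spaces. \emph{Math. Program.} 175 (2019). Numbering as in arXiv:1705.09340.
\bibitem{DM} L. van den Dries, C. Miller. Geometric categories and o-minimal structures. \emph{Duke Math. J.} 84 (1996).
\bibitem{EB} J. Eckstein, D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.} 55 (1992).
\bibitem{FMTT} V. Feldman, I. Mironov, K. Talwar, A. Thakurta. Privacy amplification by iteration. \emph{Proc. FOCS}, 2018.
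\bibitem{LMT} B. K. Le, B. S. Mordukhovich, M. A. Th\'era. Inexact proximal point and Tseng algorithms with nonsummable errors to solve monotone inclusions. arXiv:2606.01536, 2026.
\bibitem{LRY} Y. Liu, E. K. Ryu, W. Yin. A new use of Douglas--Rachford splitting and ADMM for identifying infeasible, unbounded, and pathological conic programs. arXiv:1706.02374, 2017.
\bibitem{PR} J. Park, E. K. Ryu. Accelerated infeasibility detection of constrained optimization and fixed-point iterations. \emph{Proc. ICML}, 2023.
\bibitem{Pazy} A. Pazy. Asymptotic behavior of contractions in Hilbert space. \emph{Israel J. Math.} 9 (1971).
\bibitem{Rob} S. M. Robinson. Some continuity properties of polyhedral multifunctions. \emph{Math. Program. Study} 14 (1981).
\bibitem{RGN} N. Rontsis, P. Goulart, Y. Nakatsukasa. Efficient semidefinite programming with approximate ADMM. \emph{J. Optim. Theory Appl.} 192 (2022). arXiv:1912.02767.
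\bibitem{Zas} A. J. Zaslavski. Convergence of a proximal point method in the presence of computational errors in Hilbert spaces. \emph{SIAM J. Optim.} 20 (2010).
\end{thebibliography}
\end{document}
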